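\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, hyperref}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\micro}{\mathrm{micro}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\bfell}{\boldsymbol{\ell}}

\title{A Short Proof of the Reversibility of WALNUTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Within-orbit Adaptive Leapfrog No-U-Turn Sampler (WALNUTS) of Bou-Rabee, Carpenter, Kleppe and Liu lets the leapfrog step size change along a single orbit and still satisfies detailed balance. Their proof constructs an involution on an extended state space, treats multinomial sampling first, and reaches biased progressive sampling by induction. We give a direct proof of the same theorem. We cut a transition at its last accepted doubling and write its probability as a product of three factors, for the run before, at and after that doubling. The product is visibly symmetric in the initial and selected states. Neither the law of the final orbit nor the law of the selected index has to be found, and the only property of the integrator that enters is that its steps are volume-preserving bijections.
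\end{abstract}

\section{Introduction \& Motivation}

\paragraph{From NUTS to WALNUTS}
Hamiltonian Monte Carlo explores a density $\mu$ on $\R^d$ along numerical solutions of Hamilton's equations. The No-U-Turn Sampler (NUTS) \cite{HG} decides how long to follow such a solution by doubling a leapfrog orbit, in random time directions, until the orbit turns back. Each doubling also offers a new candidate for the next state, which is accepted or rejected by a Metropolis-type rule. WALNUTS \cite{BCKL} adds a second kind of adaptation. It divides every step of the orbit into a number of smaller steps, drawn from a law that depends on the local energy error. The main theorem of \cite{BCKL} states that the resulting Markov chain is reversible with respect to $\mu$.

\paragraph{Why the Theorem Needs an Argument}
In NUTS, all states of an orbit are equally likely to generate that orbit. In WALNUTS they are not, because a step taken forward and the same step taken backward can have different probabilities. The algorithm compensates with weights that are computed recursively from the initial state. Moving the initial state therefore changes the probability of the orbit, its weights and the order of its doublings all at once.

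The proof in \cite{BCKL} tracks these changes through five lemmas. It builds a measure-preserving involution, computes the law of the final orbit, computes the index law of an auxiliary multinomial sampler, proves invariance for that sampler by an identity between normalizing constants, and transfers the result to WALNUTS by induction on the number of doublings. A general theorem on Gibbs self-tuning (GIST) samplers \cite{GIST} then gives reversibility.\footnote{All comparisons and statement numbers refer to the arXiv version of \cite{BCKL}, which is the text we consulted. There the main result is Theorem~3 and the five lemmas are Lemmas~2--6.}

\paragraph{Main Contributions}
We prove the theorem for the unmodified algorithm, under the same hypotheses, from two observations.
\begin{itemize}
\item \textbf{The weights belong to the orbit.} Let $W_i$ be the density of starting at the $i$-th state of an orbit and drawing its steps outward from there. Wherever the algorithm starts, its weights are proportional to $W_1, W_2,\dots$ (Lemma~\ref{lem:weights}).
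\item \textbf{The orbit can be cut at the last accepted doubling.} At that doubling the sampler jumps from one half of the current orbit to the other. Whatever happens afterwards contributes a factor that depends on this orbit alone, and that factor need not be evaluated.
\end{itemize}
Together they show that, in stationarity, a jump from index $i$ to index $j$ has density $W_iW_j$ times a function of the orbit; see \eqref{eq:flux}. The whole proof is in Section~\ref{sec:reversibility} and quotes no result on Markov chains. It has no extended-space involution, auxiliary sampler, normalizing-constant identity or induction on the number of doublings.

\paragraph{Related Work}
Several ingredients are known. Accepting a move between two sets of states according to their total weights, and then sampling within the accepted set, goes back to Neal's windowed algorithm \cite{Neal}. Hoffman and Gelman \cite{HG} use a rule of this kind at every doubling, and Betancourt \cite{Bet} describes its weighted form, biased progressive sampling. The count of doubling directions and U-turn checks in our Lemma~\ref{lem:growth} is the argument of \cite{HG}.

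For a fixed step size, the closest work is that of Durmus, Gruffaz, Kailas, Saksman and Vihola \cite{DGKSV}. They prove a symmetry of the law of the final orbit and, separately, analyze the index law on that orbit by expanding its recursion. The terms of this expansion are indexed by the last accepted doubling; see also \cite[Eq.~(4)]{Gruffaz}. We use the same decomposition but do not condition on the final orbit. This merges the two analyses and removes the products of rejection probabilities.

For random paths, Andrieu, Lee and Livingstone \cite[Section~5]{ALL} study the change of measure caused by moving the origin of a two-sided Markov chain. Chevallier, Power and Sutton \cite{CPS} describe a path from its left end, with the starting time as a separate variable, as we do here. The product that we call $W_i$ already occurs within the calculations of \cite[Lemmas~3 and~5]{BCKL}; the new step is to use it in place of the algorithm's weights throughout. Recently, Tran, Kleppe and Bou-Rabee \cite{TKB} extended the step size adaptation to other error measures and samplers. They work in the GIST framework and follow the earlier proof for biased progressive sampling.

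\paragraph{Organization of Paper}
Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:transition} states the algorithm and Section~\ref{sec:reversibility} proves its reversibility. Section~\ref{sec:conclusion} lists variants to which the same proof applies.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Macro and Micro Steps}

Let $\mu$ be a positive, continuously differentiable probability density on $\R^d$. (Its normalization plays no role in the algorithm.) Fix a symmetric positive-definite mass matrix $M$, a macro step size $h>0$, a tolerance $\delta>0$ and a maximum number of doublings $m_{\max}$. For a state $x=(\theta,\rho)\in\R^{2d}$, put
\[
H(x)=-\log\mu(\theta)+\tfrac12\rho^\top M^{-1}\rho,\qquad \calF(x)=(\theta,-\rho),
\]
and let $\hat\mu\propto e^{-H}$ be the density of $\mu\otimes\mathcal N(0,M)$.

The leapfrog map $\Phi_\varepsilon$ is the composition of the three shears
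\[
\rho\leftarrow\rho+\tfrac{\varepsilon}{2}\nabla\log\mu(\theta),\qquad
\theta\leftarrow\theta+\varepsilon M^{-1}\rho,\qquad
\rho\leftarrow\rho+\tfrac{\varepsilon}{2}\nabla\log\mu(\theta).
\]
Each shear is a bijection that preserves Lebesgue measure, and conjugating it by $\calF$ inverts it. Hence a macro step made of $\ell$ micro steps,
\[
T_\ell:=\Phi_{h/\ell}^{\ell},
\]
is a volume-preserving bijection, and the backward step $\calF\circ T_\ell\circ\calF$ of \cite{BCKL} is $T_\ell^{-1}$.

Let $\micro(x)$ be the least $\ell\in\{1,2,4,\dots\}$ such that $H$ varies by at most $\delta$ over the states $\Phi_{h/\ell}^{s}(x)$, $0\le s\le \ell$. As in \cite{BCKL}, we take this number to be finite, which the algorithm needs in order to run. Given any family $p_{\micro}(\cdot\mid\tilde\ell)$ of probability distributions on the positive integers, the laws of the forward and backward step counts are
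\[
p^+(\ell\mid x):=p_{\micro}(\ell\mid\micro(x)),\qquad
p^-(\ell\mid x):=p_{\micro}(\ell\mid\micro(\calF x)).
\]

\subsection{Orbits and U-Turns}

\begin{definition}
An \emph{orbit} $\calO$ of length $n$ consists of states $x_1,\dots,x_n$ and step counts $\bfell=(\ell_1,\dots,\ell_{n-1})$ with $x_{j+1}=T_{\ell_j}(x_j)$. The probabilities of its $j$-th step in the two directions are
\[
p_j^+:=p^+(\ell_j\mid x_j),\qquad p_j^-:=p^-(\ell_j\mid x_{j+1}).
\]
\end{definition}

Indices are always counted from the left end of the current orbit. In particular, an orbit does not record which of its states was the initial one.

\begin{definition}
An orbit makes a \emph{U-turn} if $\rho_1^\top M^{-1}(\theta_n-\theta_1)<0$ or $\rho_n^\top M^{-1}(\theta_n-\theta_1)<0$. The \emph{sub-orbits} of an orbit of length $2^k$ are the orbit itself, its two halves, their halves, and so on down to single states. A single state never makes a U-turn.
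\end{definition}

\section{WALNUTS}

\subsection{The Transition Step}
\label{sec:transition}

The following is the algorithm of \cite[Listing~1]{BCKL} in the present notation. Given $\theta$, draw $\rho\sim\mathcal N(0,M)$ and let $X=(\theta,\rho)$. Start with the orbit $\calO=(X)$, give its state the weight $\hat\mu(X)$, and set $Y=X$. For $k=1,\dots,m_{\max}$, carry out the $k$-th \emph{doubling}:
\begin{enumerate}
\item[(a)] \textbf{Extension.} Toss a fair coin to choose right or left, and append $2^{k-1}$ states to that end of $\calO$, one at a time. To the right of $x_j$, draw $\ell_j\sim p^+(\cdot\mid x_j)$ and append $x_{j+1}=T_{\ell_j}(x_j)$. To the left of $x_{j+1}$, draw $\ell_j\sim p^-(\cdot\mid x_{j+1})$ and append $x_j=T_{\ell_j}^{-1}(x_{j+1})$. The new state receives, respectively, the weight
\begin{equation}\label{eq:recursion}
w_{j+1}=\frac{\hat\mu(x_{j+1})\,p_j^-}{\hat\mu(x_j)\,p_j^+}\,w_j
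\qquad\text{or}\qquad
w_{j}=\frac{\hat\mu(x_j)\,p_j^+}{\hat\mu(x_{j+1})\,p_j^-}\,w_{j+1}.
\end{equation}
Call the old and new halves of the enlarged orbit $\calO^{\old}$ and $\calO^{\ext}$, and their total weights $w^{\old}$ and $w^{\ext}$.
\item[(b)] \textbf{Sub-U-turn check.} Stop if some sub-orbit of $\calO^{\ext}$ makes a U-turn.
\item[(c)] \textbf{Selection.} With probability $\min(1,w^{\ext}/w^{\old})$, \emph{accept} the doubling: replace $Y$ by a state of $\calO^{\ext}$, drawn with probability proportional to its weight. Otherwise keep $Y$. In both cases keep the enlarged orbit.
\item[(d)] \textbf{U-turn check.} Stop if $\calO$ makes a U-turn.
\end{enumerate}
When the loop ends, return the position component of $Y$. We write $K(\theta,\cdot)$ for its law. The denominators in \eqref{eq:recursion} are positive, since they involve the probability of a draw just made. The numerators may vanish, so zero weights are allowed.

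\subsection{Reversibility of WALNUTS}
\label{sec:reversibility}

On orbits of length $n$, let $\zeta$ be Lebesgue measure in $x_1$ times counting measure in $\bfell$. For fixed $\bfell$, the map $x_1\mapsto x_i$ is a volume-preserving bijection. So, for every $i$, the same $\zeta$ is Lebesgue measure in $x_i$ times counting measure in $\bfell$. Define
\begin{equation}\label{eq:W}
W_i=W_i(\calO):=p_1^-\cdots p_{i-1}^-\;\hat\mu(x_i)\;p_i^+\cdots p_{n-1}^+ .
\end{equation}
This is the $\zeta$-density of drawing $x_i$ from $\hat\mu$ and then drawing the steps outward:
\[
x_1\xleftarrow{\;p_1^-\;}\ \cdots\ \xleftarrow{\;p_{i-1}^-\;}x_i\xrightarrow{\;p_i^+\;}\ \cdots\ \xrightarrow{\;p_{n-1}^+\;}x_n .
\]
The first lemma says that the initial state affects the weights only through a common factor.

\begin{lemma}\label{lem:weights}
If the algorithm has built $\calO$ with $X$ at index $i$, then $W_i>0$ and $(w_1,\dots,w_n)$ is a positive multiple of $(W_1,\dots,W_n)$.
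\end{lemma}

\begin{proof}
The factors of $W_i$ are $\hat\mu(X)$ and the probabilities of the draws that were made, so $W_i>0$. Replacing the factor $\hat\mu(x_j)\,p_j^+$ of $W_j$ by $\hat\mu(x_{j+1})\,p_j^-$ gives $W_{j+1}$. Thus $W$, like $w$, obeys the linear recursions \eqref{eq:recursion} outward from $i$, and $w_j=(w_i/W_i)\,W_j$ for all $j$.
\end{proof}

The second lemma gives the probability of arriving at a selection step. Let $\chi(\calO)=1$ if no proper sub-orbit of $\calO$ makes a U-turn, and $\chi(\calO)=0$ otherwise.

\begin{lemma}\label{lem:growth}
Let $X\sim\hat\mu$, $1\le k\le m_{\max}$ and $1\le i\le 2^k$. The probability that doubling $k$ reaches step~(c) with $X$ at index $i$ and with orbit in $d\calO$ is
\[
2^{-k}\,\chi(\calO)\,W_i(\calO)\,\zeta(d\calO).
\]
\end{lemma}

\begin{proof}
The $t$-th extension adds $2^{t-1}$ to the index of $X$ if it goes left, and $0$ if it goes right. So the binary digits of $i-1$ prescribe all $k$ coins, which gives $2^{-k}$. The density of $X$ and the draws of the step counts give $W_i$, and step~(c) never affects the orbit. It remains to require that no check has stopped the run. So far, step~(d) has tested the proper sub-orbits of $\calO$ that contain index $i$ and have length at least two. Step~(b) has tested the sub-orbits of the $k$ extensions, which are exactly the sub-orbits of $\calO$ that do not contain index $i$. All these tests are passed if and only if $\chi(\calO)=1$.
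\end{proof}

The theorem now follows by cutting the run at its last accepted doubling.

\begin{theorem}\label{thm:walnuts}
WALNUTS is reversible with respect to $\mu$: for all Borel sets $A,B\subset\R^d$,
\[
\int_A\mu(\theta)\,K(\theta,B)\,d\theta=\int_B\mu(\theta)\,K(\theta,A)\,d\theta .
\]
\end{theorem}

\begin{proof}
Let $\theta\sim\mu$, so that $X\sim\hat\mu$, and consider the final value of $Y$. If no doubling is accepted, then $Y=X$. Otherwise, let $k$ be the last accepted doubling, $\calO$ the orbit at that doubling, and $i,j$ the indices of $X,Y$ in $\calO$. These indices lie in opposite halves. Write $W_{\mathrm L}$ and $W_{\mathrm R}$ for the sums of \eqref{eq:W} over the left and right halves of $\calO$. The probability of the outcome $(k,\calO,i,j)$ is a product of three factors.

\emph{Before.} The run must reach step~(c) of doubling $k$ with data $(\calO,i)$. By Lemma~\ref{lem:growth}, this has density $2^{-k}\chi(\calO)W_i$.

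\emph{At.} Step~(c) must accept and draw index $j$. By Lemma~\ref{lem:weights}, this has conditional probability
\[
\min\Bigl(1,\frac{w^{\ext}}{w^{\old}}\Bigr)\frac{w_j}{w^{\ext}}
=\frac{w_j}{\max(w^{\old},w^{\ext})}
=\frac{W_j}{\max(W_{\mathrm L},W_{\mathrm R})}.
\]
If $w^{\ext}=0$, the probability and the last expression are both zero.

\emph{After.} No later doubling may be accepted. From step~(d) on, the decisions to extend, stop and accept use only fresh randomness, the orbit and its weights. They do not refer to $X$ or $Y$, and they are unchanged when all weights are multiplied by a positive constant. Let $r(\calO)$ be the probability of no further acceptance when the loop is resumed at step~(d) of doubling $k$ with orbit $\calO$ and weights $W_1,\dots,W_{2^k}$. By Lemma~\ref{lem:weights}, the third factor is $r(\calO)$, whatever $i$ and $j$ are.

The outcome therefore has $\zeta$-density
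\begin{equation}\label{eq:flux}
q_k(\calO,i,j)=\frac{\chi(\calO)\,r(\calO)}{2^{k}\max(W_{\mathrm L},W_{\mathrm R})}\;W_i\,W_j ,
\end{equation}
read as zero if all the $W$'s vanish. This is symmetric in $i$ and $j$. For every Borel function $f\ge0$,
\[
\mathbb E f(X,Y)=\mathbb E\bigl[f(X,X);\ \text{no doubling is accepted}\bigr]
+\sum_{k=1}^{m_{\max}}\sum_{(i,j)}\int f(x_i,x_j)\,q_k(\calO,i,j)\,\zeta(d\calO),
\]
where $(i,j)$ runs over ordered pairs in opposite halves of $\{1,\dots,2^k\}$. The right side does not change when the two arguments of $f$ are exchanged. Taking $f\bigl((\theta,\rho),(\theta',\rho')\bigr)=\mathbf 1_A(\theta)\,\mathbf 1_B(\theta')$ proves the theorem.
\end{proof}

\begin{remark}
A run may end by generating an extension and discarding it in step~(b). That extension has its own coin and step counts, so the law of the final orbit contains a stopping probability in addition to the factors in Lemma~\ref{lem:growth}. This probability is not displayed in \cite[Lemma~3]{BCKL}. It is the same for all initial states, so the conclusion there is unaffected. In the proof above it is part of $r(\calO)$.
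\end{remark}

\section{Conclusion \& Outlook}
\label{sec:conclusion}

The reversibility of WALNUTS comes down to the symmetry of $W_iW_j$ in \eqref{eq:flux}. The proof never used the definition of $\micro$, any relation between $p^+$ and $p^-$, or the form of the U-turn inequality. It therefore applies to the following variants as well.

\begin{itemize}
\item \textbf{Other step count rules.} The laws $p^\pm$ can be any measurable probability kernels, provided that the same ones are used in \eqref{eq:recursion}. This includes the deterministic and two-point rules of \cite{BCKL}, bounds on the number of micro steps, the energy test at the endpoints only, and the error measures of \cite{TKB}. The choice $\ell\equiv1$ gives NUTS with biased progressive sampling.

\item \textbf{Other integrators and stopping rules.} The maps $T_\ell$ can be any bimeasurable volume-preserving bijections. The U-turn condition can be any measurable property of orbits that fails for single states.

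\item \textbf{Jittered macro steps.} Suppose that each macro step draws its own size $h_j$ independently from a fixed law $\nu$, and uses it in $T_{\ell_j}$ and in both $p_j^+$ and $p_j^-$. Record $h_j$ as part of the orbit and include a factor $\nu(dh_j)$ in $\zeta$. The rest of the proof is unchanged.
\end{itemize}

Formula \eqref{eq:flux} also separates what reversibility requires from what governs efficiency. The U-turn rule enters only through $\chi$ and $r$, so a comparison of stopping rules would have to estimate these two factors. We do not attempt that here.

\end{document}
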